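\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}
\allowdisplaybreaks

\newcommand{\Pb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\len}{len}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Gaussian limits of testing by betting against an arbitrary null}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

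\begin{abstract}
Given any set $\cQ$ of distributions, call a test martingale-valid if it holds
its level in finite samples whenever every observation has its conditional law
in $\cQ$. We find the smallest level at which such tests can reproduce a given
rejection region of a limiting Gaussian experiment. It depends on $\cQ$ only
through a convex function, the \emph{fee}, which is defined by a
one-observation problem and always exists along subsequences. The lower bound
applies to all tests, and betting attains it. For a fixed null, a terminal
region can be reproduced without loss exactly when it is monotone along an
enlargement of the classical tangent cone. As a consequence, every uniformly
asymptotically valid one-sided $z$-test of a convex null has, at each reference
law, an equivalent betting test. Betting therefore attains the semiparametric
power envelope whenever any such uniformly valid test does. We also
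characterize when one strategy does so without knowing the nuisance parameters.
Finally, we solve the problem of estimating a mean with variance $\sigma^2$
below a known bound $B$. There, a Gaussian region of probability $\delta$ has
optimal level $\delta^{2\sigma^2/(B+\sigma^2)}$, so Gaussian efficiency is
impossible. We give an explicit martingale-valid confidence interval with the
locally minimax limiting length at every fixed confidence level.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

How much power does a finite-sample guarantee cost? The natural benchmark comes
from Le Cam's theory, in which a testing problem converges to a Gaussian shift
experiment and sequences of tests converge to tests in that experiment
\citep{vaart1998}. That theory does not say which Gaussian tests remain
available when the level must hold at every sample size, over a whole
nonparametric null, and under martingale dependence.

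Two recent papers show that the cost can vanish. For bounded means,
\citet{martinez2026} choose bets so that wealth follows the conditional
rejection probability of the $z$-test. Their martingale-valid interval has the
Gaussian limiting width. \citet{ramdas2026unbounded} obtain Gaussian limits for
sub-Gaussian scalars and vectors, and for scalars with a bounded moment of any
order above two. The first paper closes by asking for a general theory: a
description of the rejection regions that betting can follow with no
first-order loss, with matching lower bounds and with nuisance parameters. We
develop this theory for arbitrary nulls, in Gaussian experiments around iid
reference laws.

\paragraph{Three questions.}
Fix a null $\cQ$ and a reference law $P\in\cQ$. The first question concerns
\textit{attainability}: which Gaussian rejection regions are limits of
martingale-valid tests at their nominal level, and what level do the others
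require? The second concerns \textit{betting as a method}: can a test that
exploits independence be efficient in a problem where betting cannot? The third
concerns \textit{optimal intervals}: when the Gaussian width is out of reach,
what replaces it?

\paragraph{Fees and prices.}
To follow the partial sums of a centered function $f$, a bettor would like to
multiply wealth by $1+f(X_i)/\sqrt n$. This factor may be negative, or may have
mean above one somewhere in $\cQ$. It must then be repaired, and the cheapest
repair lowers its mean under $P$ to about $1-c(f)/n$. We call $c$ the fee. If
$W$ is the Brownian limit of the partial sums, a bettor who uses direction $f_t$
at time $t$ ends with wealth
\[
 \exp\left\{\int_0^1\ip{f_t}{dW_t}
       -\int_0^1\left(\tfrac12|f_t|^2+c(f_t)\right)dt\right\}.
\]
The \emph{price} of a Gaussian test is the least initial capital with which
wealth of this form can dominate it. Theorem~\ref{thm:price} shows that the
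price is exactly the smallest level at which martingale-valid tests of any kind
can reproduce the Gaussian test.

\paragraph{The proposed confidence interval.}
The theory gives an explicit answer for a mean under a variance bound. Suppose
that $B$ is known and
\begin{equation}\label{eq:model}
 \E(X_i\mid\mathcal F_{i-1})=\mu,\qquad
 \E\{(X_i-\mu)^2\mid\mathcal F_{i-1}\}\leq B.
\end{equation}
Let $Z$ be standard normal, with cdf $\Phi$, density $\phi$, and quantiles
$z_q$. Fix $\delta\in(0,1)$. For $\gamma>1$, put
\begin{equation}\label{eq:chi}
 \chi(x)=\min\left\{1,\exp\frac{x^2-b^2}{2(\gamma-1)}\right\},
 \qquad
 w(t,x)=\frac1\gamma\log\E\,\chi(x+\sqrt{1-t}\,Z)^\gamma,
\end{equation}
where $b=b(\gamma,\delta)>0$ is the unique solution of
$\E\chi(Z)^\gamma=\delta^\gamma$.

For $n\geq4$, let $n_0=\lceil\sqrt n\rceil$ and $N=n-n_0$. Let
$\widehat\sigma^2$ be the sample variance of the first $n_0$ observations,
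clipped to $[B/n,B-B/n]$. Use \eqref{eq:chi} with
$\widehat\gamma=(B+\widehat\sigma^2)/(2\widehat\sigma^2)$. For a candidate
mean $m$, define
\begin{equation}\label{eq:wealth}
\begin{gathered}
 D_i=\frac{X_{n_0+i}-m}{\widehat\sigma\sqrt N},\qquad
 S_i=\sum_{j\leq i}D_j,\qquad
 \lambda_i=w_x\!\left(\frac{i-1}N,S_{i-1}\right),\\
 K_n(m)=\prod_{i=1}^N
 \frac{(1+\lambda_iD_i/2)^2}{1+\lambda_i^2B/(4N\widehat\sigma^2)}.
\end{gathered}
\end{equation}
Draw one $U\sim\operatorname{Unif}(0,1)$ independently of the data, and report
the convex hull
\begin{equation}\label{eq:interval}
 \mathcal I_n=\operatorname{conv}\left\{m:\
 (m-\bar X_n)^2\leq\frac{B}{\delta\sqrt n},\quad
 K_n(m)<\frac{U}{\delta(1-n^{-1/2})}\right\}.
\end{equation}
This interval, which may be empty, has coverage at least $1-\delta$ under
\eqref{eq:model}. At an iid law with variance $\sigma^2\in(0,B)$, its
$\sqrt n$-scaled length converges to a limit with mean $\sigma\ell$, where
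\begin{equation}\label{eq:ell}
 \ell=\int_{\R}\{1-\chi(x)\}\,dx,\qquad
 \gamma=\frac{B+\sigma^2}{2\sigma^2}.
\end{equation}
Theorem~\ref{thm:interval} shows that $\sigma\ell$ is the local minimax value.
For $\delta=.05$ and $B=3\sigma^2$, the mean half-width is about
$2.91\sigma/\sqrt n$. The interval of \citet{catoni2012} gives
$4.70\sigma/\sqrt n$, and the Gaussian value $1.96\sigma/\sqrt n$ is
unattainable.

\paragraph{Our contributions.}
First, we prove the price formula, with matching upper and lower bounds, for
every bounded and possibly path-dependent Gaussian payoff. We assume no
convexity, domination, topology, or tail condition on the null.

Second, we characterize Gaussian efficiency for a fixed null. We identify the
lossless regions (Theorem~\ref{thm:lossless}). When the fee exists, a $z$-test of
nominal level $\alpha$ always has price $\alpha^{1/\gamma}$ for a single
exponent $\gamma\in[1,\infty]$ (Theorem~\ref{thm:power-law}). For one-sided
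$z$-tests of a convex null, finite-sample martingale validity costs nothing
beyond uniform asymptotic validity under independence
(Theorem~\ref{thm:honest}). We also give a necessary and sufficient condition
for adaptation to nuisance parameters (Theorem~\ref{thm:adaptation}).

Third, we settle the case of exactly two moments. We find the optimal interval,
and we show that martingale validity can be strictly more expensive than iid
validity for two-sided tests.

\paragraph{Outline.}
Sections~\ref{sec:related} and~\ref{sec:background} cover related work and
background. Section~\ref{sec:price} states the limit theorem.
Section~\ref{sec:efficiency} applies it to a fixed null, and
Section~\ref{sec:variance} to a variance bound. Section~\ref{sec:conclusion}
discusses limitations. Appendix~\ref{app:proofs} contains all proofs.

\section{Related work}
\label{sec:related}

\paragraph{Efficient finite-sample inference.}
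Under independence, finite-sample intervals with Gaussian limiting width go back
to \citet{romano2000}; see \citet{ming2026} and \citet{zhu2026} for recent work
on bounded and nonnegative means. Under martingale dependence, the betting
intervals of \citet{waudby2024} and \citet{voracek2025} preceded the efficient
constructions of \citet{martinez2026} and \citet{ramdas2026unbounded}. These
last two papers are the closest to ours, and the idea of designing bets from a
terminal Gaussian payoff is taken from them. They construct lossless procedures
for particular nulls. We treat every null and compute the loss when there is
one.

\paragraph{Betting against arbitrary nulls.}
\citet{larsson2025} show that a log-optimal e-variable always exists, and we use
their effective null. \citet{ram2026} determine the optimal growth rate of
wealth against a fixed alternative, while \citet{clerico2026} treat
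time-sensitive testing as a control problem. Our regime has a fixed level and
local alternatives. The switching between null laws in our lower bound is the
fork-convexity of \citet{ramdas2022}. Pricing Gaussian payoffs by betting
appears in the game-theoretic central limit theorems of \citet{shafer2001}.

\paragraph{Hedging under constraints.}
Inside the Brownian model, our price is a superhedging price with a convex cost.
Its dual formula follows from the optional-decomposition method of
\citet{cvitanic1993}, \citet{elkaroui1995}, and \citet{follmer1997}, and we
include a proof for completeness. The power transformation that solves the
quadratic case is also familiar \citep{zariphopoulou2001}, and
\citet{kusuoka1995} proves a scaling limit for superhedging in a particular
market. Our contribution is to show that this model is the limit of the
statistical problem for every null.

\paragraph{Semiparametric theory.}
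The obstruction to efficiency below is a local form of the rare-outlier argument
of \citet{bahadur1956}. It is related to the Hellinger modulus, which determines
rates for linear functionals over convex classes \citep{donoho1991}.
Theorem~\ref{thm:adaptation} is a betting counterpart of the theorem of
\citet{klaassen1987}, which ties efficient estimation to estimation of the
influence function.

\paragraph{Means under a variance bound.}
\citet{catoni2012} and \citet{lee2022} obtain the sharp worst-case constant as
$\delta\to0$, and \citet{wang2023} give martingale-valid confidence sequences.
Bets built from moment constraints appear in \citet{agrawal2020} and in
\citet{vanparys2026}, who find the exact worst-case large deviation exponent.
Our optimality result holds at each fixed $\delta$ and locally at each law. The
interval \eqref{eq:interval} borrows the pilot sample and coarse localization of
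\citet{ramdas2026unbounded}, and the randomized Markov inequality of
\citet{manole2026}.

\section{Background}
\label{sec:background}

\subsection{Testing by betting}

For each $n$, let $\cQ_n$ be a nonempty set of probability laws on a measurable
space $\mathcal X_n$. Write $Qu=\int u\,dQ$. The set $\cE_n$ of
\emph{e-variables} consists of the measurable $e:\mathcal X_n\to[0,\infty]$ with
$Qe\leq1$ for all $Q\in\cQ_n$. A \emph{betting strategy} selects $e_i\in\cE_n$,
jointly measurably, from $X_1,\ldots,X_{i-1}$. Its terminal wealth is
$K_n=\prod_{i\leq n}e_i(X_i)$.

A \emph{martingale null} is a law of $(X_1,\ldots,X_n)$ whose successive
conditional laws are kernels with values in $\cQ_n$. For a statistic
$F_n\geq0$, let $\Pi_n(F_n)$ be the supremum of its expectation over all
martingale nulls. A \emph{test} is a statistic with values in $[0,1]$, read as a
rejection probability. It is \emph{martingale-valid} at level $\alpha$ if
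$\Pi_n(F_n)\leq\alpha$. Wealth is a nonnegative supermartingale under every
martingale null, so $\Pi_n(K_n)\leq1$. Hence every test bounded by $\alpha K_n$
is martingale-valid at level $\alpha$. This includes
$\ind\{K_n\geq1/\alpha\}$.

\subsection{Gaussian local experiments}

Fix reference laws $P_n\in\cQ_n$. Let $\E_n$ denote expectation under iid
sampling from $P_n$, and let $\|\cdot\|$ be the norm of $L^2(P_n)$. A
\emph{Gaussian local experiment} consists of a separable Hilbert space $H$, with
norm $|\cdot|$, and scores $s_n^f:\mathcal X_n\to\R$ such that, for $f,g\in H$,
\begin{equation}\label{eq:scores}
 P_ns_n^f=0,\qquad P_n[s_n^fs_n^g]\to\ip fg,\qquad
 \|s_n^f\|_\infty=o(\sqrt n).
\end{equation}
In the \emph{standard experiment}, $P_n=P$ is fixed, $H=L_0^2(P)$ is the space of
centered square-integrable functions, assumed separable, and $s_n^f$ is
$f\ind\{|f|\leq n^{1/4}\}$ minus its mean.

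By Lindeberg's theorem, $W_{n,t}(f)=n^{-1/2}\sum_{i\leq nt}s_n^f(X_i)$ converges
in finite-dimensional distributions to a cylindrical Brownian motion $W$ on
$[0,1]$. This is the centered Gaussian process with
$\E[W_s(f)W_t(g)]=(s\wedge t)\ip fg$. Let $(\cG_t)$ be its augmented
filtration. A \emph{payoff} is a bounded nonnegative $\cG_1$-measurable
variable. For predictable $g_t\in H$ and $r_t\geq0$ with
$\int_0^1(|g_t|^2+r_t)dt<\infty$ almost surely, put
\[
 \Lambda_t^{g,r}=\exp\left\{\int_0^t\ip{g_s}{dW_s}
       -\int_0^t\left(\tfrac12|g_s|^2+r_s\right)ds\right\}.
\]
This integrability condition is understood whenever the symbol appears.

Statistics $F_n$ \emph{track} a $\cG_1$-measurable variable $F$, written
$F_n\leadsto F$, if $(F_n,W_n)$ converges to $(F,W)$ in finite-dimensional
distributions under $P_n$. Choose bounded continuous functions $G_j$ of finitely
many coordinates with $G_j(W)\to F$ in probability. Tracking is then equivalent
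to
\[
 \lim_j\limsup_n\E_n[\,|F_n-G_j(W_n)|\wedge1\,]=0.
\]
Thus every $F$ is tracked by some sequence, any two such sequences differ by
$o_P(1)$, and tracking is preserved by continuous operations. The local
alternatives $P_{n,h}=(1+s_n^h/\sqrt n)P_n$ have likelihood ratios that track
$\Lambda_1^{h,0}$, by Lemma~\ref{lem:products}. Tests tracking $F$ therefore have
limiting power $\E[F\Lambda_1^{h,0}]$.

\subsection{The effective null}

Following \citet{larsson2025}, we enlarge the null to all densities against
which no bet has mean above one:
\[
 \cD_n=\{q\in L^2(P_n):q\geq0,\ P_n[qe]\leq1\text{ for every }e\in\cE_n\}.
\]
This set is closed and convex, and it contains $1$. Its members satisfy
$P_nq\leq1$. If it contains $q$, it contains every $q'$ with $0\leq q'\leq q$.
It also contains every nonnegative $q\in L^2(P_n)$ such that $qP_n\leq Q$ for
some $Q\in\cQ_n$.

\section{The price of a Gaussian payoff}
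\label{sec:price}

\subsection{Fees and hidden mass}

A \emph{bet in direction} $f\in H$ is a sequence $e_n\in\cE_n$ with
$\|\sqrt n(e_n-1)-s_n^f\|\to0$. Its \emph{cost} is $n(1-P_ne_n)\geq0$. A
function $c:H\to[0,\infty]$ is the \emph{fee} if, for every $f$,
\begin{enumerate}[label=(F\arabic*)]
 \item every bet in direction $f$, along any subsequence, has
 $\liminf n(1-P_ne_n)\geq c(f)$;
 \item if $c(f)<\infty$, some bet in direction $f$ has cost tending to $c(f)$.
\end{enumerate}
The fee is unique when it exists, and it is inherited by subsequences.

There is a dual notion for the null. A pair $(g,r)\in H\times[0,\infty)$ is a
\emph{null direction} along a subsequence if, along it, there are $q_n\in\cD_n$
for which $y_n=\sqrt n(q_n-1)$ satisfies
\begin{equation}\label{eq:null-direction}
 \sup_n\|y_n\|<\infty,\qquad
 P_n[y_ns_n^f]\to\ip gf\ \ (f\in H),\qquad
 n(1-P_nq_n)\to r.
\end{equation}
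Typically, a null law tilts $P_n$ in direction $g$ and compensates with mass
$r/n$ placed where $P_n$ rarely goes. With probability about $e^{-r}$ that mass
never appears, and the sample looks like a Gaussian shift by $g$.

We call the direction \emph{exact} if $\|y_n-s_n^g\|\to0$. The experiment is
\emph{saturated} if, for all $f$, $c(f)$ is the supremum of $\ip fg-r$ over exact
null directions along the full sequence. In words, the scores are rich enough to
describe the least favorable nulls.

\subsection{The limit theorem}

Given a fee $c$, let $\kappa(g)=\sup_f\{\ip fg-c(f)\}$. Define the price of a
payoff by
\begin{equation}\label{eq:primal}
 \Pi(F)=\inf\left\{a\geq0:\ F\leq a\Lambda_1^{f,c(f)}
       \text{ almost surely for some predictable }f\right\}.
\end{equation}

\begin{theorem}[Limits of martingale-valid tests]
\label{thm:price}
For any nulls $\cQ_n$ and any Gaussian local experiment, every subsequence has a
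further subsequence along which a fee exists. Suppose that the fee $c$ exists,
and let $F$ be a payoff.
\begin{enumerate}[label=(\roman*)]
 \item The fee is convex and lower semicontinuous, $c(0)=0$, and
 \begin{equation}\label{eq:dual}
  \Pi(F)=\sup_{g\ \mathrm{predictable}}\E\big[F\Lambda_1^{g,\kappa(g)}\big].
 \end{equation}
 \item Every nonnegative sequence $F_n\leadsto F$ satisfies
 $\liminf_n\Pi_n(F_n)\geq\Pi(F)$.
 \item There are betting strategies such that $\min\{F_n,\Pi(F)K_n\}\leadsto F$
 whenever $F_n\leadsto F$. In particular, a payoff $F\leq1$ is tracked by tests
 that are martingale-valid at level $\Pi(F)$ for every $n$.
 \item Suppose that the experiment is saturated, and let $F_n$ be any tests with
 $\limsup_n\Pi_n(F_n)\leq\alpha$. Every subsequence has a further subsequence
 and a payoff $F_\infty\leq1$ with $\Pi(F_\infty)\leq\alpha$ such that
 \begin{equation}\label{eq:weak-limit}
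  \E_n[F_nG_n]\to\E[F_\infty G]
  \quad\text{whenever $G_n\leadsto G$ and $(G_n)$ is uniformly integrable.}
 \end{equation}
\end{enumerate}
\end{theorem}

By (iii) and (iv), the limiting power functions of martingale-valid
level-$\alpha$ tests in a saturated experiment are exactly
$h\mapsto\E[F\Lambda_1^{h,0}]$, with $0\leq F\leq1$ and $\Pi(F)\leq\alpha$.
Formula~\eqref{eq:dual} describes the limiting null. It may give $W$ any
predictable drift $g_t$, but it is exposed at rate $\kappa(g_t)$ while doing so.

\textit{Proof sketch.}
The main step concerns one observation. We maximize the null's gain from
$1+s_n^f/\sqrt n$ over $\cD_n$, with a small quadratic penalty. The maximizer
gives a null direction, and the gradient at the maximizer gives a valid bet.
Their values agree as the penalty vanishes. Switching among finitely many null
directions then proves (ii), and switching among finitely many bets proves
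(iii). Both use a number of switches that grows arbitrarily slowly, so only the
iid central limit theorem is needed. The proof is in
Appendix~\ref{proof:price}.

\section{When is betting Gaussian-efficient?}
\label{sec:efficiency}

In this section the null $\cQ$ does not depend on $n$. Until
Subsection~\ref{sec:adaptation}, we fix $P\in\cQ$, use the standard experiment,
and write $\cD$ for $\cD_n$.

\subsection{Which regions can be tracked without loss?}

Call $f\in H$ \emph{free} if some bet in direction $f$ has cost tending to zero.
The \emph{extended tangent cone} $T^+$ is the closed convex cone generated by all
weak $L^2(P)$ limits
\begin{equation}\label{eq:cone}
 g=\lim_j\frac{q_j-1}{t_j},\qquad
 q_j\in\cD,\quad t_j\downarrow0,\quad 1-Pq_j=O(t_j^2).
\end{equation}
A classical path, differentiable in quadratic mean, can hide only $o(t^2)$ of its
mass. Here the hidden mass may have order exactly $t^2$. The next theorem does
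not assume that a fee exists.

\begin{theorem}[Lossless payoffs]
\label{thm:lossless}
A direction $f$ is free if and only if $\ip fg\leq0$ for all $g\in T^+$. For a
payoff $F=\E F+\int_0^1\ip{\zeta_t}{dW_t}$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
 \item Some nonnegative $F_n\leadsto F$ satisfy $\limsup_n\Pi_n(F_n)\leq\E F$.
 \item The direction $\zeta_t$ is free, $dt\otimes d\Pb$-almost everywhere.
 \item There are betting strategies with $(\E F)K_n\leadsto F$.
\end{enumerate}
If $F=v(W_1)$, with $W_1$ written in an orthonormal basis, these are also
equivalent to
\begin{enumerate}[label=(\alph*),start=4]
 \item For every $g\in T^+$, $v(W_1+g)\leq v(W_1)$ almost surely.
\end{enumerate}
\end{theorem}

\textit{Proof sketch.}
A law that gives the null direction $(g,r)$ at sample size $n$ gives
$(\sqrt\lambda g,\lambda r)$ at sample size $\lambda n$. For small $\lambda$,
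the drift outweighs the hidden mass. A lossless strategy therefore cannot bet
along any such $g$. See Appendix~\ref{proof:lossless}.

For example, suppose that $Q\psi=0$ for all $Q\in\cQ$ and that $\psi^2$ is
uniformly integrable over $\cQ$. Then
$\beta_n=\sup_QQ(1+\psi/\sqrt n)_-=o(1/n)$. The bets
$(1+\psi/\sqrt n)_+/(1+\beta_n)$ show that $\psi$ is free, and the same holds for
$-\psi$. Every payoff determined by the paths $W(\psi)$, over any family of such
functions, is therefore lossless. This covers norms of vector, matrix, and
function-valued means, as well as boundary-crossing events.

When a direction is not free, the loss takes a universal form.

\begin{theorem}[A power law for the loss]
\label{thm:power-law}
Let $|f|=1$, suppose that the fee exists in the experiment restricted to $\R f$,
and put $\gamma=1+2c(f)\in[1,\infty]$. For every bounded nondecreasing $v\geq0$,
\[
 \Pi\{v(W_1(f))\}=\|v(Z)\|_{L^\gamma}.
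\]
In particular, the region $\{W_1(f)\geq z_{1-\alpha}\}$ has price
$\alpha^{1/\gamma}$.
\end{theorem}

The exponent $\gamma=1$ is Gaussian efficiency, and $\gamma=\infty$ is
impossibility of the Bahadur--Savage kind. Section~\ref{sec:variance} shows that
every intermediate value occurs. The proof is in Appendix~\ref{proof:power-law}.

\subsection{From asymptotic tests to betting tests}

Call tests $F_n$ \emph{honest} at level $\alpha$ if
$\limsup_n\sup_{Q\in\cQ}Q^nF_n\leq\alpha$. This is only an asymptotic
requirement, and it concerns only iid data.

\begin{theorem}[Honest $z$-tests have betting versions]
\label{thm:honest}
Let $\cQ$ be convex and $|f|=1$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
 \item For some $\alpha\in(0,1)$, honest level-$\alpha$ tests track
 $\ind\{W_1(f)\geq z_{1-\alpha}\}$.
 \item The direction $f$ is free.
 \item For every $\alpha\in(0,1)$, there are betting strategies with
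 $\ind\{K_n\geq1/\alpha\}\leadsto\ind\{W_1(f)\geq z_{1-\alpha}\}$.
\end{enumerate}
Moreover, let $T$ be the closure of a convex cone of scores of paths in $\cQ$
that are differentiable in quadratic mean at $P$. Let $h\in H$ have distance
$d>0$ from $T$. Honest level-$\alpha$ tests have limiting power at most
$\Phi(d-z_{1-\alpha})$ under $P_{n,h}$. If honest tests attain this envelope at
one level, then betting tests attain it at every level.
\end{theorem}

The envelope itself is classical. The new conclusion is that honesty already
forces the existence of free bets. The proof is in Appendix~\ref{proof:honest}.

\subsection{Unknown nuisance parameters}
\label{sec:adaptation}

The preceding strategies are valid over the whole null, but they are tuned to one
reference law. Now let $\cP\subseteq\cQ$. For each $P\in\cP$, let
$f_P\in L_0^2(P)$ have unit norm; it may, for instance, be a standardized
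efficient influence function. Assume that
$\sup_{P\in\cP}P[f_P^2\ind\{|f_P|>t\}]\to0$ as $t\to\infty$.

\begin{theorem}[Adaptive Gaussian efficiency]
\label{thm:adaptation}
For any null $\cQ$ and any $\alpha\in(0,1)$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
 \item One sequence of betting strategies satisfies
 \[
  \sup_{P\in\cP}P^n\left(\{K_n\geq1/\alpha\}\,\triangle\,
  \Big\{n^{-1/2}\sum_{i\leq n}f_P(X_i)\geq z_{1-\alpha}\Big\}\right)\to0.
 \]
 \item There are e-variables $\widehat e_n$, computed from $o(n)$ observations,
 such that
 \[
  \|\sqrt n(\widehat e_n-1)-f_P\|_{L^2(P)}+n(1-P\widehat e_n)\to0
 \]
 in $P$-probability, uniformly over $P\in\cP$.
\end{enumerate}
\end{theorem}

Thus an adaptive efficient test exists among betting tests exactly when one free
bet can be learned from a negligible part of the sample. For instance, suppose
that a pilot estimate $\widehat f\geq-\sqrt n$ always has mean zero under every
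null law. Then $\widehat e_n=1+\widehat f/\sqrt n$ works as soon as $\widehat f$
is uniformly $L^2$-consistent for $f_P$, at any rate. The proof is in
Appendix~\ref{proof:adaptation}.

\section{Betting under a variance bound}
\label{sec:variance}

Let $\cQ(m)$ be the set of laws on $\R$ with mean $m$ and variance at most $B$.
Throughout this section, $0<\sigma^2<B$ and $\gamma=(B+\sigma^2)/(2\sigma^2)$.

\subsection{Gaussian design}

\begin{proposition}[The fee for unused variance]
\label{prop:variance-fee}
Let $P_n$ have mean $m_n$ and variance tending to $\sigma^2$, with $(X-m_n)^2$
uniformly integrable under $P_n$. Take $\cQ_n=\cQ(m_n)$, $H=\R$, and scores with
$\|s_n^f-f(X-m_n)/\sigma\|\to0$. Then the fee is $c(f)=(\gamma-1)f^2/2$, the
experiment is saturated, and every payoff has price
$\Pi(F)=(\E F^\gamma)^{1/\gamma}$.
\end{proposition}

The proof is in Appendix~\ref{proof:variance}. The null spends the unused
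variance $B-\sigma^2$ on an outlier of order $\sqrt n$, and this pays for a drift
in the other observations.

Suppose that an interval excludes a candidate with standardized statistic $x$
with probability $v(x)$. Its mean standardized length is $\int(1-v)$
\citep{pratt1961}. By Proposition~\ref{prop:variance-fee}, the design problem is
\begin{equation}\label{eq:design}
 \text{minimize }\int_\R\{1-v(x)\}dx
 \quad\text{subject to}\quad 0\leq v\leq1,\quad\E v(Z)^\gamma\leq\delta^\gamma.
\end{equation}
With $\nu=1/\{\gamma\phi(b)\}$, the strictly convex function
$p\mapsto1-p+\nu p^\gamma\phi(x)$ is minimized over $[0,1]$ at $p=\chi(x)$.
Hence $\chi$ is the unique solution of \eqref{eq:design}, and the value is
$\ell$. It follows that
\begin{equation}\label{eq:comparison}
 2z_{1-\delta/2}<\ell<2z_{1-\delta^\gamma/2}
 \leq\frac2\sigma\sqrt{(B+\sigma^2)\log(1/\delta)}.
\end{equation}
The first inequality holds because $\E\chi(Z)<\delta$ and symmetric intervals
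carry the most Gaussian mass for their length. The second compares $\chi$ with a
feasible indicator. The third uses $2\{1-\Phi(x)\}\leq e^{-x^2/2}$. The optimal
test is not an indicator, so randomized calibration improves the width at first
order in this model.

\subsection{Validity and optimality}

\begin{theorem}[The optimal interval under a variance bound]
\label{thm:interval}
Fix $\delta\in(0,1)$. Under \eqref{eq:model}, the interval \eqref{eq:interval}
satisfies $\Pb\{\mu\in\mathcal I_n\}\geq1-\delta$ for every $n\geq4$. Under iid
sampling from any law $P$ with mean $\mu$ and variance $\sigma^2\in(0,B)$,
\begin{equation}\label{eq:length}
 \sqrt n\len(\mathcal I_n)\xrightarrow{\ P\ }
 2\sigma\sqrt{\{b^2+2(\gamma-1)\log U\}_+},
\end{equation}
and the limit has mean $\sigma\ell$.

Let $s_n$ be the standard score for $(X-\mu)/\sigma$, and put
$P_{n,h}=(1+hs_n/\sqrt n)P$. Any intervals $C_n$, possibly randomized, with
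coverage at least $1-\delta$ under \eqref{eq:model} satisfy
\begin{equation}\label{eq:minimax}
 \lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|h|\leq M}
 \E_{P_{n,h}}\min\{\sqrt n\len(C_n),M\}\geq\sigma\ell.
\end{equation}
Equality holds for $C_n=\mathcal I_n$.
\end{theorem}

\textit{Proof sketch.}
The function $w$ solves $w_t+\frac12w_{xx}+\frac\gamma2w_x^2=0$. A second-order
expansion shows that the increment of $w(i/N,S_i)$ and the increment of
log wealth differ by
\[
 \left(\tfrac12w_{xx}+\tfrac14w_x^2\right)(D_i^2-1/N).
\]
These differences sum to $o_P(1)$, uniformly over the localized candidates. Since
$w(0,0)=\log\delta$, we get $\delta K_n(m)\approx\chi(S_N)$. For the lower bound,
we apply Theorem~\ref{thm:price}(iv) to the test of each local candidate and use
\eqref{eq:design}. Appendix~\ref{proof:interval} has the details.

\subsection{The cost of martingale validity}

Theorem~\ref{thm:honest} concerns one-sided regions. The next result shows that
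this restriction cannot be removed.

\begin{proposition}[Independence can be strictly cheaper]
\label{prop:separation}
Let $P$ have mean $m$ and variance $\sigma^2$, where
$\sigma^2<B\leq(1+4\delta)\sigma^2$. The two-sided $z$-test of nominal level
$\delta$ is tracked by tests with level $\delta$ under every iid law from
$\cQ(m)$. Every sequence of tests that tracks it has
$\liminf_n\Pi_n(F_n)\geq\delta^{1/\gamma}>\delta$.
\end{proposition}

A small constant drift changes the two-sided rejection probability only at second
order, which may not pay for the hidden mass. A martingale null can instead push
toward whichever boundary is nearer. The proof is in
Appendix~\ref{proof:separation}.

\section{Conclusion}
\label{sec:conclusion}

In a Gaussian local experiment, the cost of finite-sample martingale validity is
determined by a one-observation problem. Betting attains this cost for every
payoff and every null. The cost vanishes exactly when the Doob martingale of the
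payoff uses only free directions. Under a variance bound it is positive and
explicit, and it identifies the optimal confidence interval.

The results have several limits. They are first-order statements in probability,
with no rates and no claim about performance at moderate $n$. The general
strategies are existence results tuned to a reference law; adaptation is proved
in the settings of Theorems~\ref{thm:adaptation} and~\ref{thm:interval}.
Theorem~\ref{thm:price}(iv) assumes saturation, since otherwise a test may use
statistics that $W$ does not record. Limit experiments with jumps and dependent
reference laws remain open.

\begin{thebibliography}{99}
\small

\bibitem[Agrawal et~al.(2020)]{agrawal2020}
Agrawal, S., Juneja, S., and Glynn, P. (2020). Optimal $\delta$-correct best-arm
selection for heavy-tailed distributions. \emph{Algorithmic Learning Theory}.

\bibitem[Bahadur and Savage(1956)]{bahadur1956}
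Bahadur, R.~R. and Savage, L.~J. (1956). The nonexistence of certain statistical
procedures in nonparametric problems. \emph{Ann. Math. Statist.}, 27.

\bibitem[Catoni(2012)]{catoni2012}
Catoni, O. (2012). Challenging the empirical mean and empirical variance: a
deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48.

\bibitem[Clerico et~al.(2026)]{clerico2026}
Clerico, E., Wegel, T., Azangulov, I., and Rebeschini, P. (2026). Time-sensitive
anytime-valid testing. arXiv:2605.06521.

\bibitem[Cvitani\'c and Karatzas(1993)]{cvitanic1993}
Cvitani\'c, J. and Karatzas, I. (1993). Hedging contingent claims with
constrained portfolios. \emph{Ann. Appl. Probab.}, 3.

\bibitem[Donoho and Liu(1991)]{donoho1991}
Donoho, D.~L. and Liu, R.~C. (1991). Geometrizing rates of convergence, II.
\emph{Ann. Statist.}, 19.

\bibitem[El~Karoui and Quenez(1995)]{elkaroui1995}
El~Karoui, N. and Quenez, M.-C. (1995). Dynamic programming and pricing of
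contingent claims in an incomplete market. \emph{SIAM J. Control Optim.}, 33.

\bibitem[F\"ollmer(1981)]{follmer1981}
F\"ollmer, H. (1981). Calcul d'It\^o sans probabilit\'es. \emph{S\'eminaire de
Probabilit\'es XV}.

\bibitem[F\"ollmer and Kramkov(1997)]{follmer1997}
F\"ollmer, H. and Kramkov, D. (1997). Optional decompositions under constraints.
\emph{Probab. Theory Related Fields}, 109.

\bibitem[Jacod and Shiryaev(2003)]{jacod2003}
Jacod, J. and Shiryaev, A.~N. (2003). \emph{Limit Theorems for Stochastic
Processes}, 2nd edition. Springer.

\bibitem[Karatzas and Shreve(1991)]{karatzas1991}
Karatzas, I. and Shreve, S.~E. (1991). \emph{Brownian Motion and Stochastic
Calculus}, 2nd edition. Springer.

\bibitem[Klaassen(1987)]{klaassen1987}
Klaassen, C.~A.~J. (1987). Consistent estimation of the influence function of
locally asymptotically linear estimators. \emph{Ann. Statist.}, 15.

\bibitem[Kusuoka(1995)]{kusuoka1995}
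Kusuoka, S. (1995). Limit theorem on option replication cost with transaction
costs. \emph{Ann. Appl. Probab.}, 5.

\bibitem[Larsson et~al.(2025)]{larsson2025}
Larsson, M., Ramdas, A., and Ruf, J. (2025). The numeraire e-variable and reverse
information projection. \emph{Ann. Statist.}, 53.

\bibitem[Lee and Valiant(2022)]{lee2022}
Lee, J.~C.~H. and Valiant, P. (2022). Optimal sub-Gaussian mean estimation in
$\R$. \emph{Proceedings of FOCS 2021}. arXiv:2011.08384.

\bibitem[Martinez-Taboada and Ramdas(2026)]{martinez2026}
Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting
on the mean of bounded data. arXiv:2608.21694.

\bibitem[Ming et~al.(2026)]{ming2026}
Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. (2026). A triply
efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

\bibitem[Pratt(1961)]{pratt1961}
Pratt, J.~W. (1961). Length of confidence intervals. \emph{J. Amer. Statist.
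Assoc.}, 56.

\bibitem[Ram and Ramdas(2026)]{ram2026}
Ram, A. and Ramdas, A. (2026). The optimal betting wealth growth rate.
arXiv:2604.25280.

\bibitem[Ramdas and Manole(2026)]{manole2026}
Ramdas, A. and Manole, T. (2026). Randomized and exchangeable improvements of
Markov's, Chebyshev's and Chernoff's inequalities. \emph{Statist. Sci.}

\bibitem[Ramdas and Martinez-Taboada(2026)]{ramdas2026unbounded}
Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic
confidence sets for unbounded means. arXiv:2610.42058.

\bibitem[Ramdas et~al.(2022)]{ramdas2022}
Ramdas, A., Ruf, J., Larsson, M., and Koolen, W. (2022). Testing exchangeability:
fork-convexity, supermartingales and e-processes. \emph{Internat. J. Approx.
Reason.}, 141.

\bibitem[Romano and Wolf(2000)]{romano2000}
Romano, J.~P. and Wolf, M. (2000). Finite sample nonparametric inference and
large sample efficiency. \emph{Ann. Statist.}, 28.

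\bibitem[Shafer and Vovk(2001)]{shafer2001}
Shafer, G. and Vovk, V. (2001). \emph{Probability and Finance: It's Only a Game!}
Wiley.

\bibitem[van~der~Vaart(1998)]{vaart1998}
van~der~Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University
Press.

\bibitem[van~Parys and Zwart(2026)]{vanparys2026}
van~Parys, B.~P.~G. and Zwart, B. (2026). Optimal estimators for heavy-tailed
mean estimation via convex analysis. arXiv:2606.27899.

\bibitem[Vor\'a\v{c}ek and Orabona(2025)]{voracek2025}
Vor\'a\v{c}ek, V. and Orabona, F. (2025). STaR-Bets: sequential
target-recalculating bets for tighter confidence intervals. \emph{NeurIPS}.

\bibitem[Wang and Ramdas(2023)]{wang2023}
Wang, H. and Ramdas, A. (2023). Catoni-style confidence sequences for
heavy-tailed mean estimation. \emph{Stochastic Process. Appl.}, 163.

\bibitem[Waudby-Smith and Ramdas(2024)]{waudby2024}
Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random
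variables by betting. \emph{J. R. Stat. Soc. Ser. B}, 86.

\bibitem[Zariphopoulou(2001)]{zariphopoulou2001}
Zariphopoulou, T. (2001). A solution approach to valuation with unhedgeable
risks. \emph{Finance Stoch.}, 5.

\bibitem[Zhu and Duchi(2026)]{zhu2026}
Zhu, Y. and Duchi, J.~C. (2026). Finite-sample nonparametric mean tests:
leave-one-out duality and asymptotic optimality. arXiv:2609.05360.

\end{thebibliography}

\appendix
\section{Proofs}
\label{app:proofs}

We use the following textbook results: right-continuous regularization of
supermartingales, the Doob--Meyer decomposition, It\^o's formula, the
Cameron--Martin formula, and martingale representation \citep{karatzas1991}. The
last says that every square-integrable $(\cG_t)$-martingale is a constant plus
$\int\ip{\zeta}{dW}$. It extends from finitely to countably many Brownian
coordinates by $L^2$ approximation.

If $a_{j,n}\geq0$ and $\lim_j\limsup_na_{j,n}=0$, then $a_{j_n,n}\to0$ for some
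$j_n\to\infty$. We refer to this as letting the parameter vary \emph{slowly}.

\subsection{Auxiliary results}

\begin{lemma}[The effective null]
\label{lem:effective}
Let $F_n\geq0$ be a bounded statistic.
\begin{enumerate}[label=(\alph*)]
 \item If $u\geq0$ is bounded and $P_n[qu]\leq1$ for all $q\in\cD_n$, then $u$
 equals an e-variable $P_n$-almost surely.
 \item If each $q_i$ is selected measurably from a finite subset of $\cD_n$ using
 $X_1,\ldots,X_{i-1}$, then $\E_n[F_n\prod_iq_i(X_i)]\leq\Pi_n(F_n)$.
 \item If $\cQ_n$ is convex and $q\in\cD_n$, then
 $\E_n[F_n\prod_iq(X_i)]\leq\sup_{Q\in\cQ_n}Q^nF_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mathcal C$ be the set of $v\in L^2(P_n)$ that are almost surely bounded
above by an e-variable. It is convex. It is closed, because an $L^2$-convergent
sequence has an almost surely convergent subsequence, and a lower limit of
e-variables is an e-variable by Fatou's lemma.

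If $u\notin\mathcal C$, separation gives $q\in L^2(P_n)$ with
$P_n[qu]>\sup_{v\in\mathcal C}P_n[qv]$. Since $\mathcal C$ contains all
nonpositive functions, $q\geq0$. Since $1\in\mathcal C$ and $q\neq0$, the
supremum is positive, and we scale it to one. Taking $v=e\wedge k$ and letting
$k\to\infty$ shows that $q\in\cD_n$, a contradiction. So $u\leq e$ almost surely
for some $e\in\cE_n$, and $u\wedge e$ is the required e-variable.

(b) For bounded measurable $\psi\geq0$ and any $a>\sup_QQ\psi$, the function
$\psi/a$ is an e-variable. Hence
\begin{equation}\label{eq:replace}
 P_n[q\psi]\leq\sup_{Q\in\cQ_n}Q\psi,\qquad q\in\cD_n.
\end{equation}
The selection at round $i$ partitions the past into finitely many cells $C$. The
expectation in (b) is a function of the finitely many measures $R_{i,C}=qP_n$
used on these cells. Hold all but one of them fixed. By Fubini's theorem, the
expectation is then a constant plus $R_{i,C}\psi$, with $\psi\geq0$ bounded and
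measurable. By \eqref{eq:replace}, we can replace $R_{i,C}$ by a member of
$\cQ_n$ with arbitrarily small loss. Replacing the measures one at a time
produces a martingale null.

(c) For $k\geq n$, define
\[
 \Psi(R_1,\ldots,R_k)=k^{-n}\sum_{j_1,\ldots,j_n\ \mathrm{distinct}}
 (R_{j_1}\otimes\cdots\otimes R_{j_n})F_n.
\]
This has the same affine form in each argument. So $\Psi(qP_n,\ldots,qP_n)$ is at
most the supremum of $\Psi(Q_1,\ldots,Q_k)$ over $Q_j\in\cQ_n$. Moreover,
$\Psi(Q_1,\ldots,Q_k)\leq\bar Q^nF_n$, where $\bar Q=k^{-1}\sum_jQ_j\in\cQ_n$. As
$k\to\infty$, the proportion of distinct index tuples tends to one.
\end{proof}

For $\cS\subseteq H\times[0,\infty)$, write
$c_\cS(f)=\sup_{(g,r)\in\cS}\{\ip fg-r\}$.

\begin{lemma}[Duality for one observation]
\label{lem:one-round}
\leavevmode
\begin{enumerate}[label=(\alph*)]
 \item Along any subsequence on which $(g,r)$ is a null direction and $e_n$ is a
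 bet in direction $f$, we have $\liminf n(1-P_ne_n)\geq\ip fg-r$.
 \item Every subsequence has a further subsequence and a countable set
 $\cS\ni(0,0)$ of null directions along it, such that $c_\cS$ is the fee along
 it.
\end{enumerate}
\end{lemma}

\begin{proof}
For $q\in\cD_n$, write $y=\sqrt n(q-1)$ and $\rho=n(1-P_nq)\geq0$. Part (a)
follows by taking limits in
\[
 0\geq n(P_n[qe]-1)=P_n[y\sqrt n(e-1)]-\rho-n(1-P_ne).
\]

\textit{Choosing the null directions.}
For $f\in H$ and $\epsilon\in\{2^{-j}:j\geq0\}$, write $s=s_n^f$ and
\begin{equation}\label{eq:penalized}
 d_{n,\epsilon}(f)=\max_{q\in\cD_n}
 \left\{P_n[ys]-\rho-\tfrac\epsilon2\|y\|^2\right\}.
\end{equation}
The maximizer is a Hilbert projection onto $\cD_n$, so it exists. Taking $q=1$
shows that the value is nonnegative. The maximizer therefore satisfies
\begin{equation}\label{eq:maximizer-bounds}
 \|y\|\leq2\|s\|/\epsilon,\qquad\rho\leq\|s\|^2/(2\epsilon).
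\end{equation}

Let $H_0$ be countable and dense in $H$. By diagonal extraction, we may assume
that $d_{n,\epsilon}(f)$, $\rho$, and $P_n[ys_n^{f'}]$ converge for all
$f,f'\in H_0$ and all $\epsilon$. By \eqref{eq:scores} and
\eqref{eq:maximizer-bounds}, the last limit exists for every $f'\in H$ and is a
bounded linear functional of $f'$. Each pair $(f,\epsilon)$ with $f\in H_0$ thus
gives a null direction $(g,r)$, with $|g|\leq2|f|/\epsilon$. Let $\cS$ consist of
these directions and $(0,0)$.

By \eqref{eq:maximizer-bounds},
\[
 |d_{n,\epsilon}(f)-d_{n,\epsilon}(f')|
 \leq\tfrac2\epsilon\max\{\|s_n^f\|,\|s_n^{f'}\|\}\,\|s_n^f-s_n^{f'}\|.
\]
So $d_\epsilon(f)=\lim_nd_{n,\epsilon}(f)$ exists and is continuous on all of
$H$. If $(g,r)$ comes from $(f',\epsilon)$, then
\[
 d_\epsilon(f')\leq\ip{f'}g-r\leq c_\cS(f)+2|f'|\,|f-f'|/\epsilon.
\]
Letting $f'\to f$ gives $d_\epsilon(f)\leq c_\cS(f)$ for all $f$ and $\epsilon$.

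\textit{Constructing the bet.}
Fix $f$ with $c_\cS(f)<\infty$, fix $\epsilon$, and let $q$ maximize
\eqref{eq:penalized}. The gradient of the objective at $q$ is $nu$, where
\[
 u=1+(s-\epsilon y)/\sqrt n.
\]
Optimality gives $P_n[q'u]\leq\beta:=P_n[qu]$ for all $q'\in\cD_n$. Taking
$q'=q\ind\{u\geq0\}$ shows that $q=0$ almost surely on $\{u<0\}$. But where
$q=0$, we have $u=1+\epsilon+s/\sqrt n>0$ for large $n$. Hence $u\geq0$ almost
surely. Also $u\leq3$ for large $n$, because $q\geq0$.

Taking $q'=1$ gives $\beta\geq P_nu=1+\epsilon\rho/n\geq1$. By
Lemma~\ref{lem:effective}(a), $u/\beta$ equals an e-variable $e$ almost surely.
Furthermore,
\[
 n(\beta-P_nu)=P_n[ys]-\rho-\epsilon\|y\|^2\leq d_{n,\epsilon}(f).
\]
Thus $e$ has cost at most $d_{n,\epsilon}(f)$, and $\beta=1+O(1/n)$ for fixed
$\epsilon$.

Using $q$ in the problem with penalty $\epsilon/2$ gives
$\frac\epsilon4\|y\|^2\leq d_{n,\epsilon/2}(f)$. Therefore
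\[
 \limsup_n\|\sqrt n(e-1)-s\|=\limsup_n\epsilon\|y\|
 \leq2\sqrt{\epsilon\,c_\cS(f)}.
\]
Letting $\epsilon\to0$ slowly yields a bet in direction $f$ whose cost has upper
limit at most $c_\cS(f)$. Part (a) gives (F1), and hence also (F2).
\end{proof}

Call a process \emph{elementary} if it is constant on each block $(t_{j-1},t_j]$
of a finite deterministic partition, and its value there is determined by
finitely many indicators $\ind\{W_u(h)\leq x\}$ with $0<u\leq t_{j-1}$ and
$h\neq0$. To \emph{implement} it at horizon $n$, replace $W$ by $W_n$ and use the
value of block $j$ in rounds $nt_{j-1}<i\leq nt_j$. This choice is predictable.

\begin{lemma}[Products and elementary processes]
\label{lem:products}
\leavevmode
\begin{enumerate}[label=(\alph*)]
 \item Let $(g_t,r_t)$ be elementary. Implement each of its values $(g,r)$ by
 factors $a_n\geq0$ with $\|\sqrt n(a_n-1)-s_n^g\|\to0$ and $n(1-P_na_n)\to r$.
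 Then the product of the $n$ factors tracks $\Lambda_1^{g,r}$.
 \item Let the values of an elementary $(g_t,r_t)$ be null directions along a
 common subsequence. Implement them by densities as in
 \eqref{eq:null-direction}, with product $\Lambda_n$. Along that subsequence,
 $\sup_n\E_n\Lambda_n^2<\infty$, and
 $\E_n[F_n\Lambda_n]\to\E[F\Lambda_1^{g,r}]$ for uniformly bounded
 $F_n\leadsto F$.
 \item Every $\Lambda_1^{g,r}$ is a limit in probability of variables
 $\Lambda_1^{g^j,r^j}$, where $(g^j,r^j)$ is elementary with values in the range
 of $(g,r)$ or equal to $(0,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix one value $(g,r)$ and one block of length $\tau$. Put $x_i=a_n(X_i)-1$,
and let $\Delta W_n$ be the increment of $W_n(g)$ over the block. Chebyshev's
inequality gives
\begin{equation}\label{eq:linear-sum}
 \sum_ix_i=\Delta W_n-\tau r+o_P(1).
\end{equation}
Also $\E_n\sum_i\{x_i-s_n^g(X_i)/\sqrt n\}^2\to0$. With \eqref{eq:scores}, this
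gives $\max_i|x_i|\to0$ and $\sum_ix_i^2\to\tau|g|^2$ in probability. Hence
\[
 \sum_i\log(1+x_i)=\Delta W_n-\tau(\tfrac12|g|^2+r)+o_P(1).
\]
The indicators that select the values track their limits, since their boundaries
have Gaussian measure zero. Summing over the finitely many blocks and values
proves (a).

(b) Each density satisfies $P_nq_n^2\leq1+\|y_n\|^2/n$, which gives the second
moment bound. Under the probability $q_nP_n/P_nq_n$, the score $s_n^f$ has mean
$\{\ip gf+o(1)\}/\sqrt n$. The limiting covariances of the scores are unchanged,
because
\[
 |P_n[(q_n-1)s_n^fs_n^{f'}]|
 \leq\|y_n\|\,\|s_n^f\|\,\|s_n^{f'}\|_\infty/\sqrt n\to0.
\]
By Lindeberg's theorem, the increments of $W_n$ on a block therefore converge to
those of Brownian motion with drift $g$. The total mass on a block of length
$\tau$ tends to $e^{-r\tau}$.

Now sum over the finitely many sequences of block values and apply the
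Cameron--Martin formula. This proves the convergence when $F_n=G(W_n)$ for a
bounded continuous $G$ of finitely many coordinates. The second moment bound and
the Cauchy--Schwarz inequality extend it to all uniformly bounded
$F_n\leadsto F$.

(c) First replace $(g,r)$ by $(0,0)$ wherever $|g|^2+r$ exceeds a large constant.
By separability, approximate the result by a predictable process taking finitely
many values from its range or $(0,0)$. The sets with elementary indicators form
an algebra that generates the predictable $\sigma$-field up to
$dt\otimes d\Pb$-null sets, so we can approximate the level sets by such sets.
This gives $\int_0^1(|g^j-g|^2+|r^j-r|)dt\to0$ in probability, which implies the
claim.
\end{proof}

\begin{lemma}[Duality in the Gaussian experiment]
\label{lem:gaussian}
Let $\cS\subseteq H\times[0,\infty)$ be countable and contain $(0,0)$, and let
$c=c_\cS$. For every payoff $F$, the right-hand sides of \eqref{eq:primal} and
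\eqref{eq:dual} both equal
\[
 V=\sup\{\E[F\Lambda_1^{g,r}]:(g,r)\text{ elementary with values in }\cS\}.
\]
\end{lemma}

\begin{proof}
Since $\kappa(g)\leq r$ on $\cS$, $V$ is at most the supremum in \eqref{eq:dual}.
Since $\ip fg\leq c(f)+\kappa(g)$,
\[
 \Lambda_1^{f,c(f)}\Lambda_1^{g,\kappa(g)}\leq\Lambda_1^{f+g,0},
\]
and the right side has mean at most one. So that supremum is at most $\Pi(F)$. It
remains to prove $\Pi(F)\leq V$. Adding $\eta$ to $F$ raises $V$ by at most
$\eta$, so we may assume $F\geq\eta>0$.

Call an $\cS$-valued process \emph{simple} if it takes finitely many values and
is constant on the blocks of a finite deterministic partition, with each value
measurable at the start of its block. Approximating the level sets in probability
shows that $V$ is also the supremum over simple processes. Define
\[
 Y_t=\operatorname*{ess\,sup}_{(g,r)\ \mathrm{simple}}
 \E[F\Lambda_1^{g,r}/\Lambda_t^{g,r}\mid\cG_t].
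\]
Then $Y_0=V$, $Y_1=F$, and $\eta\leq Y_t\leq\|F\|_\infty$.

The family in this supremum is directed upward, because we may choose between two
processes on an event in $\cG_t$. So $Y_t$ is the increasing limit of a sequence
from the family. Fix a constant $(g,r)\in\cS$, use it on $(s,t]$, and follow that
sequence after $t$. Monotone convergence shows that $Y\Lambda^{g,r}$ is a
supermartingale. Replace $Y_t$, for $t<1$, by its right limit along the
rationals. This preserves the bounds and the supermartingale properties, and
gives $Y_0\leq V$.

Since $(0,0)\in\cS$, we can write $Y=Y_0+\int\ip\zeta{dW}-A$, with $A$ predictable
and nondecreasing. The predictable finite-variation part of $Y\Lambda^{g,r}$ has
differential
\begin{equation}\label{eq:drift}
 \Lambda_t^{g,r}\{(\ip{\zeta_t}g-rY_{t-})dt-dA_t\},
\end{equation}
which must be nonpositive. Put $f_t=\zeta_t/Y_{t-}$. Taking the supremum over the
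countable set $\cS$, we find that the absolutely continuous part of $A$ has
density at least $Y_{t-}c(f_t)$. In particular $\int_0^1c(f_t)dt<\infty$. All
jumps of $Y$ are downward, so It\^o's formula gives
\[
 \log Y_1\leq\log Y_0+\int_0^1\ip{f_t}{dW_t}
 -\int_0^1\left(\tfrac12|f_t|^2+c(f_t)\right)dt.
\]
Thus $F\leq V\Lambda_1^{f,c(f)}$.
\end{proof}

\subsection{Proofs of the main-text results}

\subsubsection{Proof of Theorem~\ref{thm:price}}
\label{proof:price}

\begin{proof}
The four steps correspond to the four parts of the theorem.

\paragraph{Step 1: the fee and the dual formula.}
Lemma~\ref{lem:one-round}(b) gives a fee along a further subsequence of any
subsequence. If $c$ exists along the full sequence, uniqueness gives $c=c_\cS$.
Hence $c$ is convex and lower semicontinuous with $c(0)=0$, and
Lemma~\ref{lem:gaussian} proves \eqref{eq:dual}.

\paragraph{Step 2: the lower bound.}
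Truncating $F_n$ at $\|F\|_\infty$ preserves tracking and does not increase
$\Pi_n(F_n)$. Pass to a subsequence attaining the lower limit, and then to one
given by Lemma~\ref{lem:one-round}(b). For each elementary $\cS$-valued process,
Lemmas~\ref{lem:effective}(b) and~\ref{lem:products}(b) give
\[
 \lim_n\Pi_n(F_n)\geq\lim_n\E_n[F_n\Lambda_n]=\E[F\Lambda_1^{g,r}].
\]
By Lemma~\ref{lem:gaussian}, the supremum of the right side is $\Pi(F)$.

\paragraph{Step 3: attainment by betting.}
Taking $g=0$ in \eqref{eq:dual} gives $\E F\leq\Pi(F)$, so the case $\Pi(F)=0$ is
trivial. Otherwise, $F\leq a\Lambda_1^{f,c(f)}$ implies
\[
 \big(F-\Pi(F)\Lambda_1^{f,c(f)}\big)_+\leq\{1-\Pi(F)/a\}F.
\]
By \eqref{eq:primal} and Lemma~\ref{lem:products}(c), there are therefore
elementary $f^j$ with
\[
 \E\big(F-\Pi(F)\Lambda_1^{f^j,c(f^j)}\big)_+\to0.
\]
Implement each value of $f^j$ by a bet from (F2). This is a betting strategy, and
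by Lemma~\ref{lem:products}(a) its wealth tracks $\Lambda_1^{f^j,c(f^j)}$. Letting
$j\to\infty$ slowly gives $(F_n-\Pi(F)K_n)_+\to0$ in probability for one sequence
$F_n\leadsto F$. It then holds for all such sequences, which proves (iii).

\paragraph{Step 4: arbitrary tests.}
Take a countable rational vector space of bounded continuous functions of
finitely many coordinates that is dense in $L^1(\cG_1)$. Along a further
subsequence, $\E_n[F_nG'(W_n)]$ converges for every $G'$ in this space. The limit
is linear in $G'$ and lies between $-\E G'_-$ and $\E G'_+$. It therefore equals
$\E[F_\infty G']$ for some payoff $F_\infty\leq1$. If $G_n\leadsto G$ is uniformly
integrable, then $\E_n|G_n-G'(W_n)|\to\E|G-G'|$. This proves
\eqref{eq:weak-limit}, using neither validity nor saturation.

Under saturation, let $\cS$ be a countable dense set of exact null directions
containing $(0,0)$. Then $c=c_\cS$. For an elementary $\cS$-valued process,
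Lemma~\ref{lem:products} shows that $\Lambda_n\leadsto\Lambda_1^{g,r}$ with
bounded second moments. By \eqref{eq:weak-limit} and
Lemma~\ref{lem:effective}(b), $\E[F_\infty\Lambda_1^{g,r}]\leq\alpha$.
Lemma~\ref{lem:gaussian} gives $\Pi(F_\infty)\leq\alpha$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lossless}}
\label{proof:lossless}

\begin{proof}
Write $M_t=\E(F\mid\cG_t)$.

\paragraph{Step 1: free directions.}
Let $g$ be a generator as in \eqref{eq:cone}. After passing to a subsequence,
$(1-Pq_j)/t_j^2\to r<\infty$. Using $q_j$ at horizon $\lceil\lambda/t_j^2\rceil$
shows that
\begin{equation}\label{eq:scaling}
 (\sqrt\lambda\,g,\lambda r)\text{ is a null direction along some subsequence,
 for every }\lambda>0.
\end{equation}
If $f$ is free, Lemma~\ref{lem:one-round}(a) gives
$\sqrt\lambda\ip fg\leq\lambda r$. Letting $\lambda\downarrow0$ gives
$\ip fg\leq0$, and this extends to all of $T^+$.

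Conversely, the first component of any null direction is a generator. Indeed,
$y_n$ is bounded in $L^2(P)$, $Py_n\to0$, and $s_n^f\to f$, so $y_n$ converges
weakly to $g$. Hence, if $\ip fg\leq0$ on $T^+$, then $c_\cS(f)=0$ along every
subsequence given by Lemma~\ref{lem:one-round}(b). Every subsequence of
\[
 \inf_{e\in\cE_n}\{\|\sqrt n(e-1)-s_n^f\|+n(1-Pe)\}
\]
thus has a further subsequence tending to zero. The full sequence then tends to
zero, so $f$ is free.

\paragraph{Step 2: (a) implies (b).}
We may assume that $F_n$ is uniformly bounded. Let $(g,r)$ be a null direction
along some subsequence. Use it on $(s,t]$ when an elementary event $C\in\cG_s$
occurs, and use $(0,0)$ otherwise. By Lemmas~\ref{lem:effective}(b)
and~\ref{lem:products}(b), the resulting weighted mean of $F$ is at most $\E F$.
That is,
\[
 \E[\ind_CM_t\Lambda_t^{g,r}/\Lambda_s^{g,r}]\leq\E[\ind_CM_s].
\]
This extends to all $C\in\cG_s$, so $M\Lambda^{g,r}$ is a supermartingale. As in
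\eqref{eq:drift}, $\ip{\zeta_t}g\leq rM_t$ almost everywhere. By
\eqref{eq:scaling}, $\ip{\zeta_t}g\leq0$ almost everywhere for every generator
$g$. A countable dense set of generators and Step 1 give (b).

\paragraph{Step 3: (b) implies (c), and (c) implies (a).}
For $\eta>0$, the direction $f_t=\zeta_t/(M_t+\eta)$ is free, and
$F+\eta=(\E F+\eta)\Lambda_1^{f,0}$. Thus $\Pi(F)=\E F$ along every subsequence
with a fee. Fix uniformly bounded nonnegative $F_n\leadsto F$.
Theorem~\ref{thm:price}(iii) and the subsequence argument of Step 1 give
strategies with $\E_n(F_n-(\E F)K_n)_+\to0$. Since $\E_nK_n\leq1$ and
$\E_nF_n\to\E F$, the negative part also tends to zero in $L^1$. This proves (c).
Taking $F_n=(\E F)K_n$ shows that (c) implies (a).

\paragraph{Step 4: terminal payoffs.}
By \eqref{eq:drift}, (b) holds exactly when $M\Lambda^{g,0}$ is a supermartingale
for every $g\in T^+$. By the Cameron--Martin formula, this says that
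\[
 \E[v(W_1+(t-s)g)-v(W_1)\mid\cG_s]\leq0,\qquad s<t,\quad g\in T^+.
\]
Since $T^+$ is a cone, (d) implies this inequality. Conversely, take $t=1$,
replace $g$ by $g/(1-s)$, and let $s\uparrow1$. Martingale convergence gives (d).
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:power-law}}
\label{proof:power-law}

\begin{proof}
Identify $\R f$ with $\R$. Let $e_n$ be a bet in direction $a$ with limiting cost
$c(a)$, and let $\theta>0$. Then $e_{\lceil n/\theta^2\rceil}$ is a bet in
direction $\theta a$ with limiting cost $\theta^2c(a)$. Applying this with
$\theta$ and with $1/\theta$ gives $c(\theta)=(\gamma-1)\theta^2/2$ for
$\theta>0$. Since $c\geq0$, for $g\geq0$ we have
$\kappa(g)=\sup_{\theta\geq0}\{\theta g-c(\theta)\}$.

If $\gamma=\infty$, then $\kappa=0$ on $[0,\infty)$. Constant drifts $g\to\infty$
in \eqref{eq:dual} give the price $\sup v$, which is also an upper bound.

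Let $\gamma<\infty$. Both sides of the claimed identity change by at most $\eta$
when $\eta$ is added to $v$, so assume $\inf v>0$. Put $a=\|v(Z)\|_{L^\gamma}$.
Because $v$ is nondecreasing, the Doob martingale of $v(W_1)^\gamma$ has a
nonnegative integrand. Thus $v(W_1)^\gamma=a^\gamma\Lambda_1^{\gamma\theta,0}$ for
a predictable $\theta\geq0$, and $\E\Lambda_1^{\gamma\theta,0}=1$. Taking roots
gives $v(W_1)=a\Lambda_1^{\theta,c(\theta)}$, so the price is at most $a$.

For $g=(\gamma-1)\theta$, we have $\kappa(g)=c(\theta)$ and
$v(W_1)\Lambda_1^{g,\kappa(g)}=a\Lambda_1^{\gamma\theta,0}$. By \eqref{eq:dual},
the price is at least $a$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:honest}}
\label{proof:honest}

\begin{proof}
Assume (a), and let $g$ be a generator of $T^+$. Apply
Lemmas~\ref{lem:effective}(c) and~\ref{lem:products}(b) to the constant null
directions in \eqref{eq:scaling}. This gives
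\[
 e^{-\lambda r}\,\Phi\big(\sqrt\lambda\ip fg-z_{1-\alpha}\big)\leq\alpha,
 \qquad\lambda>0.
\]
As $\lambda\downarrow0$, the left side equals
$\alpha+\sqrt\lambda\,\phi(z_{1-\alpha})\ip fg+O(\lambda)$. Hence $\ip fg\leq0$,
and Theorem~\ref{thm:lossless} gives (b).

Assume (b), and let $\alpha'<\alpha$. The payoff
$F=\ind\{W_1(f)\geq z_{1-\alpha'}\}$ satisfies Theorem~\ref{thm:lossless}(d). So
there are strategies with $\alpha'K_n\leadsto F$, and then
$\ind\{K_n\geq1/\alpha\}\leadsto F$. Letting $\alpha'\uparrow\alpha$ slowly gives
(c). Markov's inequality shows that (c) implies (a).

For the last assertion, let $F_n$ be honest, and let $F_\infty$ be any
subsequential limit as in \eqref{eq:weak-limit}. By local asymptotic normality,
the likelihood ratios along a path with score $g$ track $\Lambda_1^{g,0}$
\citep[Lemma~25.14]{vaart1998}. They are uniformly integrable, because their means
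are at most one and the limit has mean one. Hence
$\E[F_\infty\Lambda_1^{g,0}]\leq\alpha$ for these scores, and by continuity for
all $g\in T$.

Let $h_0$ be the projection of $h$ onto $T$, and put $f=(h-h_0)/d$. Then
$\ip f{h_0}=0$ and $\ip fh=d$. The Neyman--Pearson lemma for $h_0$ against $h$
gives $\E[F_\infty\Lambda_1^{h,0}]\leq\Phi(d-z_{1-\alpha})$. Equality holds only
if $F_\infty=\ind_A$, where $A=\{W_1(f)\geq z_{1-\alpha}\}$.

If the envelope is attained, every subsequential limit is therefore $\ind_A$.
With $A_n=\{W_{n,1}(f)\geq z_{1-\alpha}\}$, \eqref{eq:weak-limit} gives
\[
 \E_n|F_n-\ind_{A_n}|=\E_n[F_n\ind_{A_n^c}]+\E_n[(1-F_n)\ind_{A_n}]\to0.
\]
So (a) holds for this $f$, and the tests in (c) attain the envelope at every
level.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:adaptation}}
\label{proof:adaptation}

\begin{proof}
A statement holds uniformly over $\cP$ if it holds along every sequence
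$P_n\in\cP$. Along such a sequence, let $s_n$ be the centered truncation of
$f_{P_n}$ at $n^{1/4}$. Uniform integrability gives $\|s_n-f_{P_n}\|\to0$. The
scores $s_n^\theta=\theta s_n$ thus form a Gaussian local experiment with $H=\R$.
Write $z=z_{1-\alpha}$, and let $A_n$ be the $z$-test event in (a).

\paragraph{Step 1: (b) implies (a).}
Fix $\eta>0$. Choose $z'>z$ close to $z$, and then a small $\epsilon>0$. The Doob
martingale of $\ind\{W_1\geq z'\}+\epsilon$ has a nonnegative integrand. After
division by its mean, its terminal value exceeds $1/\alpha$ on $\{W_1\geq z'\}$.
By Lemma~\ref{lem:products}(c), there is therefore an elementary $\theta\geq0$
with
\[
 \Pb\{W_1\geq z,\ \Lambda_1^{\theta,0}\leq1/\alpha\}<\eta.
\]

Implement each value $\theta>0$ by $\widehat e_{\lceil n/\theta^2\rceil}$, and the
value zero by $1$. Use the partial sums of $\widehat e_n(X_i)-1$ in place of
$W_n$. Omit from the bets and the sums the first $o(n)$ rounds, which are used to
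compute these finitely many e-variables. The strategy does not depend on $P$.

With probability tending to one, the errors in (b) lie below a deterministic
sequence tending to zero. Conditionally on such a pilot sample,
\eqref{eq:linear-sum} shows that the substituted sums differ from $W_n$ by
$o_P(1)$ at each fixed time. Lemma~\ref{lem:products}(a) then gives
$K_n\leadsto\Lambda_1^{\theta,0}$. Hence
$\limsup_nP_n^n(A_n\setminus\{K_n\geq1/\alpha\})\leq\eta$.

Since $P_n^n(A_n)\to\alpha$ and $P_n^n\{K_n\geq1/\alpha\}\leq\alpha$, the
probability in (a) has upper limit at most $2\eta$, uniformly over $\cP$. Let
$\eta\to0$ slowly.

\paragraph{Step 2: under (a), early wealth follows a likelihood ratio.}
We use a Hellinger-process argument, as in \citet[Chapter~IV]{jacod2003}. Fix
$\tau\in(0,1/2)$, and put $k=\lfloor\tau n\rfloor$, $\theta=\phi(z)/\alpha$, and
$a_n=1+\theta s_n/\sqrt n$. Let $e_i$ be the bets of the horizon-$n$ strategy and
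$K_{n,i}$ its wealth after round $i$. Define
\[
 R_i=\prod_{j\leq i}\sqrt{e_j(X_j)a_n(X_j)},\qquad
 \Delta_i=1-P_n\sqrt{e_ia_n}\geq0.
\]
Then $R$ is a nonnegative supermartingale, and
$\E_n\sum_{i\leq k}R_{i-1}\Delta_i=1-\E_nR_k$.

Conditional Markov's inequality gives
$\alpha K_{n,k}\geq P_n^n(K_n\geq1/\alpha\mid X_1,\ldots,X_k)$. By (a) and the
central limit theorem, the right side tracks
$M_\tau=\Phi\{(W_\tau-z)/\sqrt{1-\tau}\}$. Since $\E M_\tau=\alpha$ and
$\E_nK_{n,k}\leq1$, it follows that $\alpha K_{n,k}\leadsto M_\tau$. Thus
\[
 R_k\leadsto R^{(\tau)}=\big(M_\tau\Lambda_\tau^{\theta,0}/\alpha\big)^{1/2}.
\]
The variables $M_\tau/\alpha$ and $\Lambda_\tau^{\theta,0}$ have mean one, and
both equal $1+\theta W_\tau+O(\tau)$ in $L^4$ as $\tau\to0$. Using
$(\sqrt x-\sqrt y)^2\leq(x-y)^2/y$, we get $1-\E R^{(\tau)}=O(\tau^2)$. Also
$R^{(\tau)}\to1$ in probability. Fatou's lemma now gives
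\begin{equation}\label{eq:hellinger-sum}
 \limsup_n\E_n\sum_{i\leq k}R_{i-1}\Delta_i\leq C\tau^2,
\end{equation}
with $C$ depending only on $\alpha$.

\paragraph{Step 3: averaging the early bets.}
The average $\bar e_n=k^{-1}\sum_{i\leq k}e_i$ is an e-variable computed from $k$
observations. Optional stopping gives
\[
 P_n^n\Big\{\min_{i\leq k}R_i\leq\tau^{1/3}\Big\}
 \leq P_n^n\{R_k\leq1/2\}+2\tau^{1/3}.
\]
Outside the event on the left, concavity of the square root gives
\[
 n\big(1-P_n\sqrt{\bar e_na_n}\big)\leq\frac nk\sum_{i\leq k}\Delta_i
 \leq\frac n{k\tau^{1/3}}\sum_{i\leq k}R_{i-1}\Delta_i.
\]
By \eqref{eq:hellinger-sum}, the mean of the right side has upper limit at most
$C\tau^{2/3}$. These limiting bounds do not depend on the sequence $P_n$. Letting
$\tau\to0$ slowly, we obtain $k=o(n)$ and, uniformly over $\cP$,
\[
 \|\sqrt{\bar e_n}-\sqrt{a_n}\|^2+(1-P_n\bar e_n)
 =2\big(1-P_n\sqrt{\bar e_na_n}\big)=o_P(1/n).
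\]

Put $\widetilde e_n=\bar e_n\wedge4$. Since $a_n\leq2$ for large $n$,
\[
 |\widetilde e_n-a_n|\leq4|\sqrt{\bar e_n}-\sqrt{a_n}|,\qquad
 \bar e_n-\widetilde e_n\leq12(\sqrt{\bar e_n}-\sqrt{a_n})^2.
\]
Hence $\widetilde e_n$ satisfies (b) with $\theta f_P$ in place of $f_P$.
Finally, $\widehat e_n=\widetilde e_{\lceil\theta^2n\rceil}$ satisfies (b).
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:variance-fee}}
\label{proof:variance}

\begin{proof}
Put $u=f(X-m_n)/(\sigma\sqrt n)$ and
\[
 e_n=\frac{\min\{4,(1+u/2)^2\}}{1+f^2B/(4n\sigma^2)}.
\]
Expanding the square shows that $e_n$ is an e-variable. Its numerator equals
$1+u+u^2/4$ for $|u|\leq2$, and it always differs from $1+u$ by at most a
constant times $\min\{u^2,|u|\}$. By uniform integrability, $e_n$ is a bet in
direction $f$. Its cost tends to
$f^2B/(4\sigma^2)-f^2/4=(\gamma-1)f^2/2$.

Next, let $g\in\R$ and $r>g^2/\{2(\gamma-1)\}$. Put
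$q_n=(1-r/n)(1+s_n^g/\sqrt n)$. Complete $q_nP_n$ to a probability law by placing
mass $r/n$ at a point $m_n-x_n$, with $x_n$ chosen to make the mean $m_n$. Then
$x_n/\sqrt n\to g\sigma/r$, and the variance tends to $\sigma^2(1+g^2/r)<B$. So
$q_n\in\cD_n$ for large $n$, and $(g,r)$ is an exact null direction. The supremum
of $fg-r$ over these pairs is $(\gamma-1)f^2/2$. With
Lemma~\ref{lem:one-round}(a), this identifies the fee and proves saturation.

For this fee, $(\Lambda_1^{f,c(f)})^\gamma=\Lambda_1^{\gamma f,0}$ has mean at
most one. So $\Pi(F)\geq(\E F^\gamma)^{1/\gamma}$. By martingale representation,
$(F+\eta)^\gamma/\E(F+\eta)^\gamma$ has the form $\Lambda_1^{\gamma f,0}$ for
every $\eta>0$. This gives the reverse inequality as $\eta\downarrow0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:interval}}
\label{proof:interval}

\begin{proof}
Step 1 uses only \eqref{eq:model}. Steps 2 and 3 assume iid sampling from $P$,
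and Step 4 proves the lower bound.

\paragraph{Step 1: coverage.}
At $m=\mu$, each $D_i$ has conditional mean zero and conditional second moment at
most $B/(N\widehat\sigma^2)$. Each factor in \eqref{eq:wealth} therefore has
conditional mean at most one, so $\E K_n(\mu)\leq1$. Conditioning on the data
shows that the second requirement in \eqref{eq:interval} fails at $\mu$ with
probability at most $\delta(1-n^{-1/2})$. By Chebyshev's inequality, the first
fails with probability at most $\delta n^{-1/2}$.

\paragraph{Step 2: uniform tracking.}
We use a pathwise expansion in the spirit of \citet{follmer1981}. All suprema
over $m$ in this step range over the window
$(m-\bar X_n)^2\leq B/(\delta\sqrt n)$, which shrinks to $\mu$ in probability.
Since $\widehat\gamma\to\gamma$, we may work on the event that $\widehat\gamma$
lies in a fixed compact subset of $(1,\infty)$. The functions $\chi$ and $w$ use
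$\widehat\gamma$, and all constants are uniform on that subset. We claim that
\begin{equation}\label{eq:uniform-tracking}
 \sup_m\big|\log\{\delta K_n(m)\}-\log\chi(S_N)\big|\xrightarrow{\ P\ }0.
\end{equation}

The function $\chi^{\widehat\gamma}$ is Lipschitz, bounded away from zero, and
constant outside a compact set. Differentiating its Gaussian convolution gives
\begin{equation}\label{eq:w-bounds}
 w_t+\tfrac12w_{xx}+\tfrac{\widehat\gamma}2w_x^2=0,\qquad
 |w_x|\leq C,\qquad |w_{xx}|+|w_t|\leq\frac C{\sqrt{1-t}}.
\end{equation}
Put $a=\frac12w_{xx}+\frac14w_x^2$, and fix $\eta>0$. For $t\leq1-\eta$, every
derivative of $w$ is bounded. Moreover $\int|a_x(t,x)|dx\leq C_\eta$, because the
derivative of $\chi^{\widehat\gamma}$ is integrable.

Write $t_i=i/N$ and $\xi_i=(X_{n_0+i}-\mu)/\sigma$. Finite variance and the
consistency of $\widehat\sigma$ give
\begin{equation}\label{eq:lln}
 \sup_m\max_i|D_i|\to0,\qquad
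 \sup_m\sum_i\Big|D_i^2-\frac{\xi_i^2}N\Big|\to0,\qquad
 \max_j\frac1N\Big|\sum_{i\leq j}(\xi_i^2-1)\Big|\to0
\end{equation}
in probability. Let $R_i$ be $w(t_i,S_i)-w(t_{i-1},S_{i-1})$ minus the logarithm
of the $i$th factor in \eqref{eq:wealth}. Since $w(0,0)=\log\delta$ and
$w(1,\cdot)=\log\chi$, the left side of \eqref{eq:uniform-tracking} is
$\sup_m|\sum_iR_i|$. Because $B/\widehat\sigma^2=2\widehat\gamma-1$, the logarithm
of the $i$th factor is, with probability tending to one,
\begin{equation}\label{eq:log-factor}
 \lambda_iD_i-\frac{\lambda_i^2D_i^2}4
 -\frac{\lambda_i^2(2\widehat\gamma-1)}{4N}+O(|D_i|^3+N^{-2}).
\end{equation}

\textit{Rounds with $t_i>1-\eta$.}
Expand $w$ in $x$ at time $t_{i-1}$, and then integrate $w_t$ from $t_{i-1}$ to
$t_i$. By \eqref{eq:w-bounds} and \eqref{eq:log-factor}, with probability tending
to one,
\[
 \sup_m|R_i|\leq\frac{C(\xi_i^2+1)}{N\sqrt{1-t_{i-1}}}\quad\text{for all }i.
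\]
The sum of the right side over these rounds has mean at most $C\sqrt{\eta+1/N}$.

\textit{Rounds with $t_i\leq1-\eta$.}
Taylor's formula, the equation in \eqref{eq:w-bounds}, and \eqref{eq:log-factor}
give
\[
 R_i=a(t_{i-1},S_{i-1})(D_i^2-1/N)+O_\eta(|D_i|^3+N^{-3/2}).
\]
Let $S_i^0$ be $S_i$ at $m=\mu$. Then $S_i=S_i^0+ht_i$, where
$h=\sqrt N(\mu-m)/\widehat\sigma$. By \eqref{eq:lln}, it remains to show that
\begin{equation}\label{eq:weighted-lln}
 \sup_{h\in\R}\bigg|\frac1N\sum_{t_i\leq1-\eta}
 a(t_{i-1},S_{i-1}^0+ht_{i-1})(\xi_i^2-1)\bigg|\xrightarrow{\ P\ }0.
\end{equation}

Split the rounds into $k$ nearly equal blocks. Within each block, replace the
first argument of $a$ and the term $S_{i-1}^0$ by their values at the start of the
block, leaving $ht_{i-1}$ unchanged. Since $a$ is Lipschitz, the error is at most
$O_P(1)$ times the sum of $1/k$ and the largest oscillation of $S^0$ within a
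block. By Donsker's theorem, this tends to zero in probability as $n\to\infty$ and
then $k\to\infty$.

After the replacement, the second argument of $a$ is monotone in $i$ on each
block. The weights there are bounded and have total variation at most $C_\eta$,
whatever $h$ is. Summation by parts bounds the whole sum by $C_\eta k$ times the
last quantity in \eqref{eq:lln}. This proves \eqref{eq:weighted-lln}. Letting
$\eta\downarrow0$ proves \eqref{eq:uniform-tracking}.

\paragraph{Step 3: the limiting length.}
For $0<u\leq1$,
\[
 \{x:\chi(x)<u\}=\{x:x^2<b(\widehat\gamma,\delta)^2+2(\widehat\gamma-1)\log u\}.
\]
As $m$ runs over the window, $S_N$ is affine in $m$ with slope
$-\sqrt N/\widehat\sigma$, and its range covers any fixed compact set with
probability tending to one. By \eqref{eq:uniform-tracking}, the accepted values
of $S_N$ lie between two sets of the displayed form, with $u=Ue^{\pm o_P(1)}$.
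Both are intervals, so the same holds for the convex hull.

Since $U<1$ almost surely and $b$ is continuous in $\gamma$, \eqref{eq:length}
follows. By Fubini's theorem, the limit has mean
$\sigma\int\Pb\{\chi(x)<U\}dx=\sigma\ell$. For bounded $h_n$, the laws
$P_{n,h_n}^n$ are contiguous to $P^n$, so \eqref{eq:length} holds under them as
well. This gives equality in \eqref{eq:minimax} for $\mathcal I_n$.

\paragraph{Step 4: the lower bound.}
The law $P_{n,a}$ has mean $m_{n,a}=\mu+a\sigma_n/\sqrt n$, where
$\sigma_n=P[Xs_n]\to\sigma$. Fix $a\in\R$. The density of $P_{n,a}$ with respect
to $P$ tends to one uniformly. Hence Proposition~\ref{prop:variance-fee} applies
with reference law $P_{n,a}$ and scores $f(s_n-P_{n,a}s_n)$. By
Lemma~\ref{lem:products}(a), the likelihood ratio of $P_{n,a+h}^n$ to $P_{n,a}^n$
tracks $\Lambda_1^{h,0}$. It is uniformly integrable, since it and its limit have
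mean one.

The conditional probability that $m_{n,a}\notin C_n$, given the data, is a
martingale-valid level-$\delta$ test of $\cQ(m_{n,a})$. Take a subsequential limit
$F_\infty$ from Theorem~\ref{thm:price}(iv), and put
$v(W_1)=\E(F_\infty\mid W_1)$. By Proposition~\ref{prop:variance-fee} and
Jensen's inequality, $\E v(Z)^\gamma\leq\delta^\gamma$. Along that subsequence,
bounded convergence gives, for $L>0$,
\[
 \int_{-L}^LP_{n,a+h}^n\{m_{n,a}\in C_n\}\,dh
 \to\int_\R\{1-v(x)\}\omega_L(x)\,dx,
\]
where $\omega_L(x)=\Phi(x+L)-\Phi(x-L)$. With $\nu=1/\{\gamma\phi(b)\}$, the
limit is at least
\[
 \ell_L=\int_\R\min_{0\leq p\leq1}
 \{(1-p)\omega_L(x)+\nu p^\gamma\phi(x)\}\,dx-\nu\delta^\gamma.
\]
So the lower limit along the full sequence is at least $\ell_L$. As $L\to\infty$,
$\omega_L\uparrow1$. Monotone convergence and the pointwise minimization after
\eqref{eq:design} give $\ell_L\uparrow\ell$.

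Finally, let $M>L$. On every sample path,
\[
 \min\{\sqrt n\len(C_n),2M\sigma_n\}
 \geq\sigma_n\int_{-M}^M\ind\{m_{n,a}\in C_n\}\,da.
\]
Take expectations under $P_{n,h}$ and average over $h\in[-M,M]$. Keep only the
pairs with $|a|\leq M-L$ and $|h-a|\leq L$. Fatou's lemma in $a$ gives
\[
 \liminf_n\sup_{|h|\leq M}\E_{P_{n,h}}\min\{\sqrt n\len(C_n),2M\sigma_n\}
 \geq\sigma(1-L/M)\ell_L.
\]
The left side is at most the left side of \eqref{eq:minimax}. Let $M\to\infty$ and
then $L\to\infty$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:separation}}
\label{proof:separation}

\begin{proof}
The last claim follows from Proposition~\ref{prop:variance-fee} and
Theorem~\ref{thm:price}(ii). For the first, take $m=0$ and $z=z_{1-\delta/2}$.
Choose $\epsilon_n\to0$ so slowly that, with $P$-probability tending to one,
\[
 \max_i|X_i|\leq\epsilon_n\sqrt n,\qquad
 \Big|\frac1n\sum_iX_i^2-\sigma^2\Big|\leq\epsilon_n.
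\]
Reject when both inequalities hold and $|\sum_iX_i|\geq z\sigma\sqrt n$. This test
tracks the two-sided $z$-test.

Let $Q_n\in\cQ(0)$. Pass to a subsequence along which
$nQ_n\{|X|>\epsilon_n\sqrt n\}\to r\in[0,\infty]$. The first inequality then holds
with probability tending to $e^{-r}$, so we may assume $r<\infty$. Conditionally
on it, the observations are iid and bounded by $\epsilon_n\sqrt n$. Their
empirical second moment has variance $O(\epsilon_n^2)$. The rejection probability
therefore vanishes, along a further subsequence, unless their second moment tends
to $\sigma^2$.

In that case, the Cauchy--Schwarz inequality applied to the removed mass bounds
the absolute value of their mean by $\{\sqrt{r(B-\sigma^2)}+o(1)\}/\sqrt n$. By
Lindeberg's theorem, every limit point of the rejection probability is at most
$e^{-r}\Pb\{|Z+a|\geq z\}$ for some $a$ with
$a^2\leq r(B/\sigma^2-1)\leq4\delta r$.

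The function $a\mapsto\Pb\{|Z+a|\geq z\}$ is even, and its second derivative is at
most $2\phi(1)<1/2$. It is therefore at most $\delta+a^2/4$. Every limit point is
thus at most $e^{-r}(1+r)\delta\leq\delta$. Multiplying the test by a
deterministic factor tending to one makes its level at most $\delta$ for every
$n$, and it preserves tracking.
\end{proof}

\end{document}
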